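# On the exact convergence rate of primal-dual dynamics for strongly convex problems below a rank threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the primal-dual gradient flow for a smooth strongly convex objective function and linear equality constraints that may be redundant. We determine its worst-case exponential rate exactly whenever an explicit sum over the singular values of the constraint matrix is small. The rate then equals the closed-form rate of the slowest quadratic objective. For objectives with condition number $\kappa>1$, this covers every matrix of rank at most $10^{-4}\Lambda$, where $\Lambda=\exp(\frac{\pi}{2}\sqrt{2\kappa-1})$. The threshold is sharp up to an absolute factor: for some matrix of rank at most $2\Lambda+2$, a nonquadratic objective is strictly slower than the formula predicts.**

***Index Terms*— Blaschke products, global exponential stability, primal-dual methods, worst-case rates, Zames–Falb multipliers.**

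## I. Introduction

Consider the problem

$$\underset{x}{\text{minimize}}\;\; f(x)\qquad\text{subject to}\;\; Ex-q=0 \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $m_f$-strongly convex and $\nabla f$ is $L_f$-Lipschitz. The matrix $E\in\mathbb R^{m\times n}$ is nonzero, and $\sigma_1<\dots<\sigma_N$ are its *distinct nonzero* singular values. Our subject is the speed of the primal-dual gradient flow [1],

$$\dot x=-\nabla f(x)-E^Ty,\qquad \dot y=Ex-q. \tag{2}$$

All rates below refer to the distance to the equilibria, not to its square.

Qu and Li [2] established global exponential stability of (2) when $E$ has full row rank. Ozaslan and Jovanović [3, Theorem 2] removed the rank condition and obtained the rate

$$\frac{m_f\min(m_f^2,\sigma_1^2)}{(L_f^2+\sigma_N^2+1)(1+2m_fL_f)}. \tag{3}$$

A semicontraction argument [4, Lemma 12] gives $\frac14\min(\sigma_1^2/L_f,\;m_f\sigma_1^2/\sigma_N^2)$. An estimate with two regimes and no dependence on the condition number of $E$ appears in [5], and multi-block problems are treated in [6].

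Quadratic objectives show that no guarantee can exceed

$$\rho_{\rm Q}:=\begin{cases}\frac12\Big(L_f-\sqrt{L_f^2-4\sigma_1^2}\Big), & \sigma_1^2<\frac{m_f}{2}\big(L_f-\frac{m_f}{2}\big)\\[2pt] \frac12m_f, & \text{otherwise.}\end{cases} \tag{4}$$

The work closest to ours is that of Niederländer [7, Section 4]. It reaches the rate (4) under a rank condition on $E$, for twice continuously differentiable $f$ that lies above all of its second-order Taylor polynomials. The latter requirement is restrictive, so we ask: *For which constraint matrices does every smooth strongly convex objective converge at the rate* (4)*?*

We show that the relevant quantity is

$$S(\rho):=\sum_{j=1}^N\exp\Big(-\frac{\pi\sigma_j}{2\rho}\Big). \tag{5}$$

If $S(\rho_{\rm Q})\le10^{-4}$, the worst-case rate is exactly $\rho_{\rm Q}$ (Theorem 1). Conversely, suppose that $L_f>m_f$ and $\rho_{\rm Q}=m_f/2$. If the repeated singular values contribute at least $1$ to $S(\rho_{\rm Q})$, the worst-case rate is strictly smaller (Theorem 2). In this regime, when $\sigma_N>\sigma_1$, no estimate that depends only on $m_f,L_f,\sigma_1,\sigma_N$ can therefore reach $\rho_{\rm Q}$. Our certificate uses the entire spectrum.

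Several tools are borrowed. The inequalities in Lemma 1 are of Zames–Falb type [8]; exponentially weighted versions were developed in [9]–[11]. Our slow objective is built by convex interpolation [12] along a sum of spirals. Cycles and spirals were used in this way for momentum methods in [13]–[15]. Our use of Blaschke products resembles the classical proof of the Müntz–Szász theorem [16, Chapter 15]. The contribution here is a multiplier that is exact at every natural frequency of (2), together with a matching obstruction.

Section II collects preliminary facts, and Section III constructs the multiplier. Section IV proves the exact rate, and Section V proves the converse. An example and closing comments follow in Sections VI and VII.

*Notation:* We write $\mathcal R(E)$, $\mathcal N(E)$, and $E^\dagger$ for the range, null space, and pseudoinverse. The inner product and norm of $L^2(\mathbb R)$ are $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$. The Fourier transform is $\hat v(\omega)=\int v(t)e^{-i\omega t}dt$. For real $k$, we set $k^\pm=\max(\pm k,0)$.

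## II. Background

*Assumption 1:* We have $q\in\mathcal R(E)$, and $f$ belongs to the class $\mathcal F$ of $m_f$-strongly convex functions with $L_f$-Lipschitz gradient, where $0<m_f\le L_f$.

Second derivatives are not assumed. Write $z=(x,y)$. The equilibria of (2) form an affine set $\{x^\star\}\times(y^\star+\mathcal N(E^T))$. Let $\bar z$ be the orthogonal projection of $z(0)$ onto this set. Since $\dot y\in\mathcal R(E)$, the projection of $z(t)$ equals $\bar z$ at all times [3, Theorem 1].

The *worst-case rate* $\rho^\star(E)$ is the supremum of those $\rho$ for which every $f\in\mathcal F$ admits a constant $C$ with

$$\|z(t)-\bar z\|\le Ce^{-\rho t}\|z(0)-\bar z\|\quad\text{for all } z(0)\text{ and } t\ge0.$$

Translating $x$ shows that $\rho^\star(E)$ does not depend on $q$.

For $f=\frac h2\|x\|^2$, the roots of $s^2+hs+\sigma_1^2$ are eigenvalues of (2). When $h=m_f$, one root has real part at least $-m_f/2$. When $h=L_f$, in the first case of (4), one root equals $-\rho_{\rm Q}$. Hence

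$$\rho^\star(E)\le\rho_{\rm Q}. \tag{6}$$

We also note that $\rho(L_f-\rho)\le\sigma_1^2$ for $0<\rho\le\rho_{\rm Q}$, with strict inequality if $\rho<\rho_{\rm Q}$.

We will work with velocities. The map $\nabla f-\frac{L_f+m_f}{2}I$ is $\frac{L_f-m_f}{2}$-Lipschitz, and any nonzero vector can be sent to any other vector by a multiple of a symmetric orthogonal matrix. Thus, for almost every $t$, there is a symmetric $H=H(t)$ such that

$$\tfrac{d}{dt}\nabla f(x)=H\dot x,\qquad m_fI\preceq H\preceq L_fI. \tag{7}$$

Let $J_\rho:=\int_0^\infty e^{2\rho t}\|\dot z\|^2dt$. If $J_\rho<\infty$ for some $\rho>0$, then $z(t)$ converges to an equilibrium, which must be $\bar z$. The Cauchy–Schwarz inequality and Lipschitz continuity of the vector field give

$$\|z(t)-\bar z\|\le e^{-\rho t}\sqrt{J_\rho/(2\rho)},\qquad \|\dot z(0)\|\le(L_f+\sigma_N)\|z(0)-\bar z\|. \tag{8}$$

The next estimate is in the spirit of [5]. It serves as the starting point of our main argument.

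*Proposition 1:* Let Assumption 1 hold and let $0<\rho<\min(\rho_{\rm Q},m_f/3)$. Then $\|\dot z(t)\|\le Ce^{-\rho t}\|\dot z(0)\|$, where $C$ depends only on $\rho$ and $\sigma_1$.

*Proof:* Put $\psi=E^\dagger\dot y$. Then $E\psi=\dot y$, $\|\dot y\|\ge\sigma_1\|\psi\|$, and $\dot\psi=E^\dagger E\dot x$. Define

$$V=\tfrac12\|\dot x+2\rho\psi\|^2+\tfrac12\|\dot y\|^2-\rho^2\|\psi\|^2 .$$

Since $\sigma_1^2>\rho(L_f-\rho)\ge2\rho^2$, the function $V$ lies between two positive multiples of $\|\dot z\|^2$. From $\ddot x=-H\dot x-E^T\dot y$ and $\ddot y=E\dot x$, we obtain

$$\begin{aligned}\dot V+2\rho V&\le-\langle\dot x,H\dot x\rangle-2\rho\langle H\dot x,\psi\rangle-\rho\|\dot y\|^2+3\rho\|\dot x\|^2+6\rho^2\langle\dot x,\psi\rangle+2\rho^3\|\psi\|^2\\ &=-\langle\dot x+\rho\psi,(H-3\rho I)(\dot x+\rho\psi)\rangle+\rho^2\langle\psi,(H-\rho I)\psi\rangle-\rho\|\dot y\|^2\\ &\le-\rho\big(\sigma_1^2-\rho(L_f-\rho)\big)\|\psi\|^2\;\le\;0.\qquad\blacksquare\end{aligned}$$

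## III. A Multiplier Adapted to the Constraint Spectrum

Using $\rho t$ as the time variable divides $f$, $E$, and $q$ by $\rho$ and turns the rate $\rho$ into $1$. This section is written in those units.

For $\tau\in\mathbb R$, let $K_\tau(t)=\sinh(|\tau|-|t|)$ for $t$ between $0$ and $\tau$, and let $K_\tau(t)=0$ elsewhere. Direct integration gives $\|K_\tau\|_{L^1}=\cosh\tau-1$ and

$$\hat K_\tau(\omega)=\frac{M_\tau(\omega)}{1+\omega^2},\qquad M_\tau(\omega):=\cosh\tau-i\omega\sinh\tau-e^{-i\omega\tau}.$$

We also use $K_\infty(t)=e^{-t}\mathbf 1_{t>0}$, whose transform is $(1-i\omega)/(1+\omega^2)$.

*Lemma 1:* Let $g$ be convex with $\ell$-Lipschitz gradient. Let $x:\mathbb R\to\mathbb R^n$ be locally Lipschitz and constant for $t\le0$, with $e^t\dot x\in L^2$. Set

$$u=\nabla g(x),\qquad p=x-u/\ell,\qquad v=e^t\dot u,\qquad w=e^t\dot p.$$

Then $\langle v,w\rangle_2\ge0$, and $\langle v,K_\tau*w\rangle_2\ge0$ for all $\tau\in\mathbb R\cup\{\infty\}$.

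*Proof:* The first claim follows from cocoercivity of $\nabla g$. By the standard inequality for smooth convex functions [17, Theorem 2.1.5],

$$D(t_0,t_1):=g(x(t_1))-g(x(t_0))-\langle u(t_0),x(t_1)-x(t_0)\rangle-\tfrac1{2\ell}\|u(t_1)-u(t_0)\|^2\ge0 .$$

Differentiation in $t_1$ shows that

$$D(t_0,t_1)=\int_{t_0}^{t_1}\!\!\int_{t_0}^{t'}\langle\dot u(t),\dot p(t')\rangle\,dt\,dt'.$$

Take $t_1=t_0-\tau$, multiply by $e^{2t_0}$, and integrate over $t_0\in\mathbb R$. The pair $(t,t')$ contributes only if $t-t'$ lies between $0$ and $\tau$. In that case $t_0$ ranges between $t$ and $t'+\tau$, so the pair has weight

$$\tfrac12\big|e^{2t'+2\tau}-e^{2t}\big|=e^{t+t'+\tau}K_\tau(t-t').$$

Therefore

$$e^\tau\langle v,K_\tau*w\rangle_2=\int e^{2t_0}D(t_0,t_0-\tau)\,dt_0\ge0.$$

Fubini's theorem applies because $v,w\in L^2$ and $K_\tau\in L^1$. Finally, $2e^{-\tau}K_\tau\to K_\infty$ in $L^1$ as $\tau\to\infty$. ■

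The dynamics interact with $M_\tau$ through

$$\Gamma_\tau(\omega):=\cosh\tau-\omega^2\sinh\tau-\cos\omega\tau+\omega\sin\omega\tau. \tag{9}$$

For real $\omega$, this equals $\operatorname{Re}[(1-i\omega)M_\tau(\omega)]$. We need a combination of such functions that vanishes at all the frequencies $\omega_j:=\sqrt{\sigma_j^2-1}$. For distinct $\sigma_j>1$, define

$$\chi(\omega)=\cosh\frac{\pi\omega}{2},\qquad \chi_j=\chi(\omega_j),\qquad B(\omega)=\prod_j\frac{\chi_j-\chi(\omega)}{\chi_j+\chi(\omega)},\qquad W(\omega)=e^{-\omega^2/4}. \tag{10}$$

In the strip $|\operatorname{Im}\omega|\le1$ we have $\operatorname{Re}\chi\ge0$, with equality on the boundary. Thus $B$ is a Blaschke product for this strip: it is holomorphic with $|B|\le1$, and $|B|=1$ on the boundary. Its zeros in the strip are $\pm\omega_j$, and they are simple. Its $j$th factor can be written as

$$\tanh\frac{\pi(\omega_j-\omega)}4\,\tanh\frac{\pi(\omega_j+\omega)}4. \tag{11}$$

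*Proposition 2:* Let $S(1)\le10^{-4}$ and $\ell:=\sigma_1^2-1$. There is an operator $\mathcal K$ on $L^2$ with $\|\mathcal K\|\le1$ and the following properties.

(a) The signals in Lemma 1 satisfy $\langle v,\mathcal Kw\rangle_2\ge\frac1{10}\langle v,w\rangle_2$.

(b) Let $\xi,\eta,v\in L^2(\mathbb R)$, with $\xi$ and $\eta$ locally absolutely continuous, satisfy

$$\dot\xi=-\xi-v-E^T\eta,\qquad\dot\eta=\eta+E\xi. \tag{12}$$

Then $\langle v,\mathcal K(\xi-v/\ell)\rangle_2\le0$.

*Proof:* Put $\Gamma=WB$. Lemma 2 in the Appendix gives $\ell\ge32$, $B(0)\ge0.99$, and a real function $k$ with $\int_0^\infty(1+\tau)e^\tau|k|\,d\tau<\infty$ such that

$$\begin{gathered}\int_0^\infty k(\tau)\cos\omega\tau\,d\tau=\Gamma(\omega),\qquad\int_0^\infty k(\tau)\cosh\tau\,d\tau=e^{1/4},\\ a:=\int_0^\infty\big[(1-\tau)e^\tau k^+-(1+\tau)e^{-\tau}k^-\big]d\tau>\tfrac15 .\end{gathered} \tag{13}$$

Define a nonnegative density $\mu$ on $\mathbb R$ by

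$$\mu(-t)=\int_t^\infty e^{\tau-t}k^+(\tau)\,d\tau,\qquad\mu(t)=\int_t^\infty e^{t-\tau}k^-(\tau)\,d\tau,\qquad t>0.$$

It satisfies $\int e^{|t|}\mu\,dt=\int_0^\infty(\tau e^\tau k^++k^-\sinh\tau)\,d\tau<\infty$. Set

$$\mathcal Kw=\frac a2\,w+\frac{e^{1/4}}2K_\infty*w+\int\mu(\tau)\,K_\tau*w\,d\tau .$$

Property (a) follows from Lemma 1. The symbol of $\mathcal K$ is $M(\omega)/(1+\omega^2)$, where

$$M(\omega)=\frac a2(1+\omega^2)+\frac{e^{1/4}}2(1-i\omega)+\int\mu(\tau)M_\tau(\omega)\,d\tau .$$

Integrating (9), we find for $\tau>0$ that

$$\begin{aligned}\int_0^\tau e^{\tau-t}\Gamma_{-t}(\omega)\,dt&=\cos\omega\tau-\frac{1-\omega^2}2\cosh\tau-\frac{1+\omega^2}2(1-\tau)e^\tau,\\ \int_0^\tau e^{t-\tau}\Gamma_{t}(\omega)\,dt&=-\cos\omega\tau+\frac{1-\omega^2}2\cosh\tau+\frac{1+\omega^2}2(1+\tau)e^{-\tau}.\end{aligned}$$

Multiply these identities by $k^+$ and $k^-$, respectively, add them, and integrate. By (13),

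$$\int\mu(\tau)\Gamma_\tau(\omega)\,d\tau=\Gamma(\omega)-\frac{e^{1/4}}2(1-\omega^2)-\frac a2(1+\omega^2).$$

The first two terms of $M$ cancel the last two terms here. Consequently,

$$\operatorname{Re}[(1-i\omega)M(\omega)]=\Gamma(\omega).$$

In particular, $M(0)=B(0)$. All kernels in $\mathcal K$ are nonnegative, so $\|\mathcal K\|\le M(0)\le1$. Moreover, $\operatorname{Re}M_\tau(\omega)\ge M_\tau(0)$ implies

$$R(\omega):=\operatorname{Re}M(\omega)\ge B(0)\ge0.99 .$$

We turn to (b). With $\zeta=\hat\xi/(1-i\omega)$, the Fourier transform of (12) gives $\hat v=(E^TE-(1+\omega^2)I)\zeta$. Work in an orthonormal eigenbasis of $E^TE$. Each coordinate then satisfies $\hat v=\delta\zeta$, where $\delta=\omega_j^2-\omega^2$ for some $j$, or $\delta=-1-\omega^2$ on $\mathcal N(E)$. By Plancherel's theorem, this coordinate contributes

$$\frac1{2\pi}\int\Big(\delta\,\Gamma-\frac{\delta^2R}{\ell}\Big)\frac{|\zeta|^2}{1+\omega^2}\,d\omega$$

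to $\langle v,\mathcal K(\xi-v/\ell)\rangle_2$. It remains to check that $\delta\Gamma\le\delta^2R/\ell$. Recall that $\ell=\omega_1^2$.

*Case 1: $\delta=\omega_j^2-\omega^2$ and $\omega^2\le\ell-4$.* Here $\delta\ge\ell-\omega^2>0$ and $0\le B(\omega)\le B(0)$. Also $(1+\omega^2/4)(1-\omega^2/\ell)\ge1$. Hence

$$\Gamma\le\frac{B(0)}{1+\omega^2/4}\le B(0)\Big(1-\frac{\omega^2}{\ell}\Big)\le\frac{R\delta}{\ell}.$$

*Case 2: $\delta=\omega_j^2-\omega^2$ and $\omega^2>\ell-4$.* By (11), $|B(\omega)|\le(\pi/4)^2|\delta|\le|\delta|$. Since $\ell e^{1-\ell/4}<0.03$ for $\ell\ge32$, we get

$$|\Gamma|\le e^{1-\ell/4}|\delta|\le R|\delta|/\ell.$$

*Case 3: $\delta=-1-\omega^2$.* If $\omega^2\le\ell$, then $\Gamma\ge0$ and $\delta\Gamma\le0$. Otherwise, $|\Gamma|\le e^{-\ell/4}\le R\le R|\delta|/\ell$. ■

## IV. Global Exponential Stability with the Exact Rate

*Theorem 1:* Let Assumption 1 hold, and let $0<r\le\rho_{\rm Q}$ satisfy $S(r)\le10^{-4}$. Then every solution of (2) obeys

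$$\|z(t)-\bar z\|\le C(1+t)^2e^{-rt}\|z(0)-\bar z\|,\qquad t\ge0, \tag{14}$$

where $C$ depends only on $r,m_f,L_f,\sigma_1,\sigma_N$. In particular,

$$S(\rho_{\rm Q})\le10^{-4}\quad\Longrightarrow\quad\rho^\star(E)=\rho_{\rm Q}.$$

*Proof:* Throughout, $C$ denotes constants with the stated dependence. We first show that, for $\rho\in[r/2,r)$,

$$J_\rho<\infty\quad\Longrightarrow\quad J_\rho\le C(r-\rho)^{-4}\|\dot z(0)\|^2. \tag{15}$$

The margin in this estimate is the number

$$\varepsilon:=\Big(\frac{m_f}{\rho}-2\Big)\frac{\sigma_1^2-\rho(L_f-\rho)}{\sigma_1^2-\rho^2}.$$

The hypothesis on $S$ implies $\sigma_1\ge5r$. We claim that $\sigma_1^2-\rho(L_f-\rho)\ge r(r-\rho)$. If $L_f\ge3r$, this holds because the left side is at least $(r-\rho)(L_f-r-\rho)$. If $L_f<3r$, the left side is at least $22r^2$. Using also $m_f\ge2r$, we obtain

$$2(r-\rho)^2/\sigma_1^2\le\varepsilon\le2m_f/r. \tag{16}$$

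Now rescale so that $\rho=1$, keeping the same symbols. Since the scale factor lies in $[r/2,r]$, this affects only the constants $C$. The function $S$ is increasing, so Proposition 2 applies, and $\ell=\sigma_1^2-1>L_f-2$. Thus $g=f-\|\cdot\|^2$ is convex with $\ell$-Lipschitz gradient. For $t\ge0$, define

$$\xi=e^t\dot x,\qquad\eta=e^t\dot y,\qquad v=e^t\tfrac d{dt}\nabla g(x),\qquad w=\xi-v/\ell .$$

These signals satisfy (12), and $v=(H-2I)\xi$ by (7). Hence $\|v\|\le\ell\|\xi\|$, $\|w\|\le2\|\xi\|$, and

$$\langle v,w\rangle\ge\Big(1-\frac{L_f-2}{\ell}\Big)(m_f-2)\|\xi\|^2=\varepsilon\|\xi\|^2 .$$

All four signals are square integrable because $J_\rho<\infty$.

Extend them to $t<0$ by

$$\xi=e^t\dot x(0),\qquad\eta=e^t\big(\dot y(0)+tE\dot x(0)\big),\qquad v=-\dot\xi-\xi-E^T\eta,\qquad w=\xi-v/\ell .$$

Then $\xi$ and $\eta$ are continuous at $0$, and (12) holds on $\mathbb R$. Let the subscripts $+$ and $-$ denote multiplication by the indicators of $t\ge0$ and $t<0$. The $L^2$ norms of $\xi_-$, $v_-$, and $w_-$ are at most $C\|\dot z(0)\|$.

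Proposition 2(a) applies to $(v_+,w_+)$, with $x$ held constant for $t\le0$. Proposition 2(b) gives $\langle v,\mathcal Kw\rangle_2\le0$. Together with $\|\mathcal K\|\le1$, these yield

$$\begin{aligned}\frac\varepsilon{10}\|\xi_+\|_2^2\le\langle v_+,\mathcal Kw_+\rangle_2&\le\|v_+\|_2\|w_-\|_2+\|v_-\|_2\|w_+\|_2+\|v_-\|_2\|w_-\|_2\\&\le C\|\dot z(0)\|\big(\|\xi_+\|_2+\|\dot z(0)\|\big).\end{aligned}$$

As $\varepsilon$ is bounded above, it follows that $\|\xi\|_2\le C\|\dot z(0)\|/\varepsilon$. Also, $\hat\eta=E\hat\xi/(i\omega-1)$ gives $\|\eta\|_2\le C\|\xi\|_2$. Returning to the original units and using (16), we obtain (15).

We next remove the finiteness assumption in (15) by continuation in the rate; compare [18], [19]. Fix $f$, and let $\hat\rho$ be the supremum of those $\rho<r$ for which $J_\rho<\infty$ along every solution. Proposition 1 gives $\hat\rho\ge2r/3$.

Suppose that $\hat\rho<r$. By (15) and monotone convergence, there is a $C_1>0$ such that $J_{\hat\rho}\le C_1\|\dot z(0)\|^2$ along every solution. Applying this bound to the solution that starts at $z(t)$ gives

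$$T(t):=\int_t^\infty e^{2\hat\rho s}\|\dot z(s)\|^2ds\le C_1e^{2\hat\rho t}\|\dot z(t)\|^2=-C_1\dot T(t).$$

Hence $T(t)\le e^{-t/C_1}T(0)$, and $J_\rho<\infty$ for all $\rho<\hat\rho+1/(2C_1)$. This contradicts the definition of $\hat\rho$, so $\hat\rho=r$.

Combining (15) with (8), we now have

$$\|z(t)-\bar z\|\le C(r-\rho)^{-2}e^{-\rho t}\|z(0)-\bar z\|\quad\text{for all }\rho\in[r/2,r).$$

The choice $\rho=r-r/(2+rt)$ gives (14). The last assertion follows from (6). ■

*Remark 1:* The rate (3) is at most $\min(m_f/3,\sigma_1^2/(2L_f))$, so it never exceeds the value $\min(\rho_{\rm Q},m_f/3)$ supplied by Proposition 1. When $S(\rho_{\rm Q})\le10^{-4}$, Theorem 1 closes the remaining gap to the upper bound (6).

*Remark 2:* Introducing a dual gain, $\dot y=\alpha(Ex-q)$, is equivalent to multiplying $E$ and $q$ by $\sqrt\alpha$. Thus, for *every* nonzero $E$, the worst-case rate equals its largest possible value $m_f/2$ as soon as

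$$\alpha\sigma_1^2\ge\max\Big\{\frac{m_f}2\Big(L_f-\frac{m_f}2\Big),\;\frac{m_f^2}{\pi^2}\ln^2(10^4N)\Big\}.$$

## V. Sharpness of the Spectral Condition

A large value of the sum (5) allows a nonquadratic objective to couple the oscillatory modes and slow all of them down.

*Theorem 2:* Let $L_f>m_f$ and $\rho_{\rm Q}=m_f/2$. Let $\mathcal I$ be the set of indices $j$ for which $\sigma_j$ has multiplicity at least two. If

$$\sum_{j\in\mathcal I}\exp\Big(-\frac{\pi\sigma_j}{2\rho_{\rm Q}}\Big)\ge1,$$

then $\rho^\star(E)<\rho_{\rm Q}$. More precisely, there are $f\in\mathcal F$, $\lambda<\rho_{\rm Q}$, and a solution of (2) with $\|x(t)-x^\star\|=e^{-\lambda t}\|x(0)-x^\star\|>0$.

*Proof:* Take $q=0$, rescale so that $m_f=2$, and now put $\ell=L_f-2>0$. Then $\sigma_j^2\ge L_f-1>1$. All sums below run over $\mathcal I$. Lemma 3 in the Appendix provides nonzero real numbers $c_j$ such that

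$$\sum_jc_j\Gamma_\tau(\omega_j)\ge\tfrac13(\cosh\tau-1)\quad\text{for all }\tau\in\mathbb R. \tag{17}$$

For each $j$, identify a plane of right singular vectors for $\sigma_j$, and its image under $E$, isometrically with $\mathbb C$. We do this so that $E$ and $E^T$ act as multiplication by $\sigma_j$. For small $\epsilon>0$, set

$$\lambda=1-\epsilon^2,\qquad\nu_j=\omega_j-\epsilon\operatorname{sign}c_j,\qquad s_j=-\lambda+i\nu_j,\qquad b_j=\sigma_j\sqrt{|c_j|/(2\omega_j)},$$

$$h_j=-\frac{(s_j+1)^2+\omega_j^2}{s_j}=\frac{2\epsilon\,\omega_j\operatorname{sign}c_j}{\sigma_j^2}(1+i\omega_j)+O(\epsilon^2).$$

Define curves whose only nonzero components are

$$x_j=b_je^{s_jt},\qquad y_j=\sigma_jx_j/s_j,\qquad u_j=h_jx_j .$$

They satisfy $\dot x=-2x-u-E^Ty$ and $\dot y=Ex$. It therefore suffices to find a convex $g$ with $\ell$-Lipschitz gradient such that $\nabla g(x(t))=u(t)$ for $t\ge0$.

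Let $p=x-u/\ell$, and put

$$\gamma_j=b_j^2\,\bar h_j(1-h_j/\ell)=\epsilon c_j(1-i\omega_j)+O(\epsilon^2),\qquad\varphi(t)=-\frac{e^{-2\lambda t}}{2\lambda}\sum_j\operatorname{Re}(\gamma_js_j).$$

Since $\langle u(t),p(t+\tau)\rangle=e^{-2\lambda t}\sum_j\operatorname{Re}(\gamma_je^{s_j\tau})$, we have

$$\varphi(t+\tau)-\varphi(t)-\langle u(t),p(t+\tau)-p(t)\rangle=e^{-2\lambda t-\lambda\tau}(\cosh\lambda\tau-1)\sum_j\operatorname{Re}\big[\gamma_jP(\tau;\lambda,\nu_j)\big], \tag{18}$$

where

$$P(\tau;\lambda,\nu)=\frac{\cosh\lambda\tau+i(\nu/\lambda)\sinh\lambda\tau-e^{i\nu\tau}}{\cosh\lambda\tau-1}.$$

The singularity of $P$ at $\tau=0$ is removable, because the numerator and denominator both vanish to second order. As $\tau\to\pm\infty$, $P$ tends to $1\pm i\nu/\lambda$, locally uniformly in $(\lambda,\nu)$. Thus $P$ is jointly continuous for $\tau$ in the compact interval $[-\infty,\infty]$ and $(\lambda,\nu)$ near $(1,\omega_j)$. As $\epsilon\to0$, we conclude that

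$$\frac1\epsilon\sum_j\operatorname{Re}\big[\gamma_jP(\tau;\lambda,\nu_j)\big]\to\frac{\sum_jc_j\Gamma_{-\tau}(\omega_j)}{\cosh\tau-1}\ge\frac13$$

uniformly in $\tau\ne0$, where the inequality is (17). Fix $\epsilon\in(0,1)$ so small that (18) is nonnegative for all $t$ and $\tau$.

The function

$$\Psi(p')=\sup_{t\ge0}\big\{\varphi(t)+\langle u(t),p'-p(t)\rangle\big\}$$

is finite and convex. Nonnegativity of (18) gives $\Psi(p(t))=\varphi(t)$ and $u(t)\in\partial\Psi(p(t))$. The Moreau envelope

$$g(x)=\min_{p'}\big\{\Psi(p')+\tfrac\ell2\|x-p'\|^2\big\}$$

is convex with $\ell$-Lipschitz gradient. Since $\ell(x(t)-p(t))=u(t)\in\partial\Psi(p(t))$, we get $\nabla g(x(t))=u(t)$.

Hence $f=\|\cdot\|^2+g$ belongs to $\mathcal F$, and $(x,y)$ solves (2). This solution tends to the origin, so $x^\star=0$. Finally, $\|x(t)\|=e^{-\lambda t}\|x(0)\|$ with $\lambda<1$. ■

The two theorems locate the rank at which (4) ceases to be valid.

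*Corollary 1:* Let $\kappa=L_f/m_f>1$ and $\Lambda=\exp(\frac\pi2\sqrt{2\kappa-1})$.

(i) If $N\le10^{-4}\Lambda$, and in particular if $\operatorname{rank}E\le10^{-4}\Lambda$, then $\rho^\star(E)=\rho_{\rm Q}$.

(ii) There is a matrix $E$ with $\operatorname{rank}E\le2\Lambda+2$ and $\rho^\star(E)<\rho_{\rm Q}$.

*Proof:* We have $\sigma_1^2/\rho_{\rm Q}^2\ge L_f/\rho_{\rm Q}-1\ge2\kappa-1$. Hence $S(\rho_{\rm Q})\le N/\Lambda$, and Theorem 1 gives (i).

For (ii), take $\lfloor\Lambda\rfloor+1$ distinct singular values slightly above $\frac{m_f}2\sqrt{2\kappa-1}$, each of multiplicity two. Then $\rho_{\rm Q}=m_f/2$ and $S(\rho_{\rm Q})>1$, so Theorem 2 applies. ■

## VI. An Example

Let $m_f=2$ and $L_f=226$, so that $\Lambda=e^{7.5\pi}\approx1.7\cdot10^{10}$. By Corollary 1, formula (4) is the exact worst-case rate for every constraint matrix of rank at most $10^6$. For such a matrix with $\sigma_1=15$ and $\sigma_N=150$, the estimates compare as follows.

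| Result | Rate |
|---|---|
| [3, Theorem 2] | $\approx1.2\cdot10^{-7}$ |
| [4, Lemma 12] | $5\cdot10^{-3}$ |
| Proposition 1 | $2/3$ |
| Theorem 1 | $1$ (exact) |

When $\kappa$ is close to one, the obstruction appears in low dimension. Let $m_f=2$ and $L_f=2.2$, and let $E$ have seven distinct singular values in $[1.1,1.2]$, each of multiplicity two. Then $\rho_{\rm Q}=1$ and $S(1)\ge7e^{-0.6\pi}>1$. Theorem 2 gives $\rho^\star(E)<1$ for this matrix of rank $14$.

## VII. Concluding Remarks

For smooth strongly convex objectives, the worst-case rate of the primal-dual flow equals the quadratic rate (4) whenever $S(\rho_{\rm Q})\le10^{-4}$. The resulting rank threshold grows exponentially in $\sqrt\kappa$ and is optimal up to an absolute factor.

We have not tried to close the gap between the constants $10^{-4}$ and $1$. We also leave open whether the factor $(1+t)^2$ in Theorem 1 can be removed, and whether Theorem 2 holds for simple singular values.

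## Appendix

*Lemma 2:* Let $S(1)\le10^{-4}$. Then $\omega_1^2\ge32$ and $B(0)\ge0.99$. Moreover, there is a real function $k$ with $\int_0^\infty(1+\tau)e^\tau|k|\,d\tau<\infty$ that satisfies (13) for $\Gamma=WB$.

*Proof:* We have $\sigma_j\ge\frac2\pi\ln10^4>5.86$, and therefore $\omega_j\ge\sigma_j-0.1>5.7$. It follows that

$$\beta:=\sum_j1/\chi_j\le2e^{\pi/20}\cdot10^{-4}\le2.4\cdot10^{-4},\qquad B(0)\ge1-2\beta\ge0.99 .$$

Define $k(\tau)=\frac1\pi\int\Gamma(\omega)e^{i\omega\tau}d\omega$, which is real and even. Write $k=k_0+k_1$, where $k_0=\frac2{\sqrt\pi}e^{-\tau^2}$ corresponds to $W$ and $k_1$ corresponds to $W(B-1)$. Shifting the contour to $\operatorname{Im}\omega=1$ gives

$$e^\tau k_1(\tau)=\frac1\pi\int F(\omega)e^{i\omega\tau}d\omega,\qquad F(\omega):=W(\omega+i)\big(B(\omega+i)-1\big).$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int_0^\infty\sqrt{1+\tau^2}\,e^\tau|k_1|\,d\tau\le\sqrt{\pi/2}\;\big\|(1+\tau^2)e^\tau k_1\big\|_2=\|F-F''\|_2. \tag{19}$$

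We now bound the right side. For real $\omega$, let $s=\sinh(\pi\omega/2)$. Then $B(\omega+i)=e^{-i\theta}$, where

$$\theta=2\sum_j\arctan\frac{s}{\chi_j},\qquad\theta'=\pi\sum_j\frac{\chi_j\chi}{\chi_j^2+s^2},\qquad\theta''=\frac{\pi^2}2\sum_j\frac{\chi_js\,(\chi_j^2+s^2-2\chi^2)}{(\chi_j^2+s^2)^2}.$$

Since $\chi^2=1+s^2\le\chi_j^2+s^2$, these formulas give

$$|\theta|\le2\beta\chi,\qquad|\theta'|\le\pi\beta\chi,\qquad|\theta''|\le\tfrac{\pi^2}2\beta\chi.$$

At the point $\omega+i$, we have $|W|=e^{1/4-\omega^2/4}$ and

$$|W-W''|\le\Big(\frac74+\frac{\omega^2}4\Big)|W|,\qquad2|W'|=\sqrt{1+\omega^2}\,|W|\le\Big(\frac53+\frac{\omega^2}6\Big)|W|.$$

The product rule and $\chi^2\le\cosh\pi\omega$ now yield

$$|F-F''|\le e^{1/4-\omega^2/4}\Big[\beta(14+1.1\omega^2)\cosh\frac{\pi\omega}2+\pi^2\beta^2\cosh\pi\omega\Big].$$

For an even function $h$, the triangle inequality and completion of the square give

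$$\big\|h(\omega)e^{-\omega^2/4}\cosh b\omega\big\|_2\le(2\pi)^{1/4}e^{b^2}\big(\mathbb E\,h(X)^2\big)^{1/2},$$

where $X$ is normal with mean $2b$ and variance $1$. For $b=\pi/2$,

$$\mathbb E(14+1.1X^2)^2=196+30.8(\pi^2+1)+1.21(\pi^4+6\pi^2+3)<27^2 .$$

Therefore

$$\|F-F''\|_2\le(2\pi e)^{1/4}\big(27e^{\pi^2/4}\beta+\pi^2e^{\pi^2}\beta^2\big)\le650\beta+4\cdot10^5\beta^2<0.18 .$$

With (19), this proves the integrability claim. Fourier inversion on the lines $\operatorname{Im}\omega=0$ and $\operatorname{Im}\omega=1$ gives the first two identities in (13), since $\Gamma(i)=e^{1/4}$.

Finally, the integrand defining $a$ is Lipschitz in the value $k(\tau)$, with constant at most $\sqrt{1+\tau^2}\,e^\tau$. For $k_0$, the integral equals

$$\frac2{\sqrt\pi}\int_0^\infty(1-\tau)e^{\tau-\tau^2}d\tau=\frac{e^{1/4}}2\Big(1+\operatorname{erf}\frac12\Big)-\frac1{\sqrt\pi}>0.41 .$$

By (19), $a>0.41-0.18>1/5$. ■

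*Lemma 3:* Let finitely many distinct numbers $\sigma_j>1$ satisfy $\sum_je^{-\pi\sigma_j/2}\ge1$. Then (17) holds for some nonzero real numbers $c_j$.

*Proof:* Form $B$ from these numbers as in (10). Since $\tanh(b/2)\le\exp(-2e^{-b})$ for $b>0$, and $\omega_j\le\sigma_j$, formula (11) gives $0<B(0)\le e^{-4}$. Set

$$c_j=-\frac{2B(0)W(\omega_j)}{\omega_jB'(\omega_j)}.$$

The functions $\Gamma_\tau$, $W$, and $B$ are even in $\omega$. The residue theorem on the strip $|\operatorname{Im}\omega|\le1$ therefore yields

$$\Gamma_\tau(0)-\sum_jc_j\Gamma_\tau(\omega_j)=\frac{B(0)}{2\pi i}\oint\frac{\Gamma_\tau(\omega)W(\omega)}{\omega B(\omega)}\,d\omega. \tag{20}$$

Only the two boundary lines contribute, because $|B|\to1$ and $W$ has Gaussian decay as $|\operatorname{Re}\omega|\to\infty$.

On these lines, $|\omega|\ge1$, and both $|\cos\omega t|$ and $|\sin\omega t|$ are at most $\cosh t$. We claim that

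$$|\Gamma_\tau(\omega)|\le8|\omega|^3(\cosh\tau-1).$$

If $\cosh\tau\ge2$, this follows from the bound $|\Gamma_\tau|\le4|\omega|^2\cosh\tau$, which is immediate from (9). If $\cosh\tau\le2$, it follows from the representation

$$\Gamma_\tau(\omega)=(1+\omega^2)\int_0^\tau\sinh(\tau-t)(\cos\omega t-\omega\sin\omega t)\,dt .$$

Since $|B|=1$ on both lines, the modulus of (20) is at most $\cosh\tau-1$ times

$$e^{-4}\,\frac{8e^{1/4}}\pi\int(1+\nu^2)e^{-\nu^2/4}d\nu=\frac{48\,e^{-15/4}}{\sqrt\pi}<\frac23 .$$

As $\Gamma_\tau(0)=\cosh\tau-1$, inequality (17) follows. ■

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-linear Programming*. Stanford Univ. Press, 1958.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Contr. Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[3] I. K. Ozaslan and M. R. Jovanović, "On the global exponential stability of primal-dual dynamics for convex problems with linear equality constraints," in *Amer. Control Conf.*, 2023.

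[4] A. Gokhale, A. Davydov, and F. Bullo, "Contractivity of distributed optimization and Nash seeking dynamics," arXiv:2309.05873, 2023.

[5] I. K. Ozaslan and M. R. Jovanović, "Tight lower bounds on the convergence rate of primal-dual dynamics for equality constrained convex problems," in *IEEE Conf. Decis. Control*, 2023.

[6] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, "Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems," arXiv:2408.15969, 2024.

[7] S. K. Niederländer, "On the Arrow–Hurwicz differential system for linearly constrained convex minimization," arXiv:2301.00177, 2023.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[9] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

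[10] B. Hu and P. Seiler, "Exponential decay rate conditions for uncertain linear systems using integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[11] R. A. Freeman, "Noncausal Zames-Falb multipliers for tighter estimates of exponential convergence rates," in *Amer. Control Conf.*, 2018.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[13] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[14] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125, 2026.

[15] D. Pasechnyuk-Vilensky and M. Takáč, "Exact (non-)accelerations of heavy-ball discretizations," arXiv:2611.13584, 2026.

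[16] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] R. Datko, "Uniform asymptotic stability of evolutionary processes in a Banach space," *SIAM J. Math. Anal.*, vol. 3, 1972.

[19] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automat. Control*, vol. 42, 1997.
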